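\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sl}{S_{\rm le}}
\newcommand{\Sr}{S_{\rm ri}}
\newcommand{\rc}{\rho_{\rm C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Skew}{Skew}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
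\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{One Chart Suffices for Optimization\\ Exactly on Simply Connected Manifolds:\\
Removing the Singular-Point Issue of the Cayley Parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when optimization over a closed manifold can be reformulated in one fixed chart. A chart and a coercive regularizer are called faithful if, for every smooth cost, all second-order stationary points of the regularized Euclidean problem approach stationarity on the manifold as the regularization weight tends to zero. In every dimension, a faithful chart exists if and only if the manifold is simply connected. For the Stiefel manifold $\St(p,N)$ this means $N\ge p+2$. In this whole range, the generalized Cayley chart of Kume and Yamada is faithful with an explicit rational regularizer and an arbitrary center point. This yields (i) a polynomial iteration bound without any change of center point; (ii) a coercive reformulation with exactly the original local minimizers whenever no stationary point is singular. Ordinary weight decay has a different sharp threshold: it works for every smooth cost and almost every center point if and only if $N\ge 2p+1$.
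\end{abstract}

\section{Introduction}
Let $\St(p,N):=\{U\in\R^{N\times p}\mid U^\T U=I_p\}$, $1\le p<N$, be the Stiefel manifold. Our starting point is the following problem.

\begin{problem}\label{prob:orig}
For a given $C^2$ function $f:\R^{N\times p}\to\R$, minimize $f$ over $\St(p,N)$.
\end{problem}

Since this problem is nonconvex, the usual goal is a point at which the Riemannian gradient $\grad f$ is small. Extending an idea of Yamada and Ezaki~\cite{YE} for ${\rm SO}(N)$, Kume and Yamada~\cite{KY} moved Problem~\ref{prob:orig} to the vector space
\[
Q_{N,p}:=\left\{V=\begin{bmatrix}A&-B^\T\\ B&0\end{bmatrix}\;\middle|\;A=-A^\T\in\R^{p\times p},\ B\in\R^{(N-p)\times p}\right\}.
\]
For a center point $S=[\Sl\ \Sr]\in{\rm O}(N)$ with $\Sl\in\St(p,N)$, they proved that
\begin{equation}\label{eq:cayley}
\Phi_S^{-1}(V):=2S(I+V)^{-1}I_{N\times p}-\Sl=2(\Sl-\Sr B)M^{-1}-\Sl,\qquad M:=I_p+A+B^\T B,
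\end{equation}
is a diffeomorphism from $Q_{N,p}$ onto an open dense subset of $\St(p,N)$. The complement of this subset is the singular-point set
$E_{N,p}(S):=\{U\in\St(p,N)\mid\det(I_p+\Sl^\T U)=0\}$.
Their Cayley parametrization (CP) strategy applies an unmodified Euclidean algorithm to $f\circ\Phi_S^{-1}$.

The obstacle to this strategy is the \emph{singular-point issue}~\cite[Sections 3.3 and 4.2]{KY}. The set $E_{N,p}(S)$ lies at infinity in $Q_{N,p}$, and the chart degenerates there. Nothing keeps the iterates bounded, and a small Euclidean gradient need not imply a small Riemannian gradient. For $p=1$, for instance, the gradient and the Hessian of $f\circ\Phi_S^{-1}$ tend to zero at infinity for every $f$.

The established remedy is to give up the fixed chart. This is done in the adaptive CP strategy~\cite{KY2}, in dynamic trivializations~\cite{LC} and in the recent chart-restart quasi-Newton method~\cite{THYL}. For a fixed parametrization, the results of~\cite{LKB,THYL} compare stationary points at finite parameter values, and the convergence theorem of~\cite{W} leaves divergence to infinity as an alternative. Ambient exact penalties~\cite{XL} do work in one vector space, but their iterates leave the manifold.

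A coercive regularizer keeps descent methods bounded (see also the discussion in~\cite{W}). It leads to the following problem, which makes sense on any closed manifold $\cM$ of dimension $d$.

\begin{problem}\label{prob:reg}
Choose a chart $\phi:\R^d\to\cM$, a coercive function $\rho:\R^d\to[0,\infty)$ and $\mu>0$. For $F:=f\circ\phi+\mu\rho$, find $x\in\R^d$ such that $\nabla F(x)=0$ and $\nabla^2F(x)\succeq0$.
\end{problem}

The regularizer acts as a wall around the part of $\cM$ missed by the chart. A descent method may come to rest against this wall, at a point where $\grad f$ is large. This paper asks whether the wall can be shaped, once and for all, so that this happens for no cost function. We call such a pair $(\phi,\rho)$ \emph{faithful} (Definition~\ref{def:faithful}) and obtain the following answers.
\begin{enumerate}[label=(\roman*)]
\item A closed connected manifold has a faithful chart if and only if it is simply connected (Theorem~\ref{thm:general}). In particular, no chart of ${\rm SO}(N)$ can be repaired by any regularizer.
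\item For $N\ge p+2$, i.e., for every simply connected Stiefel manifold, the Cayley chart itself is faithful, for every $S$, with
\[
\rc(V):=p+\|B\|_F^2+\Tr\big(A(I_p+B^\T B)^{-1}A^\T\big).
\]
The error bound does not depend on $N$, and a truncation of $\rc$ is an exact penalty if no stationary point is singular (Theorem~\ref{thm:cayley}).
\item The weight decay $\frac12\|V\|_F^2$ works for every smooth cost and almost every $S$ if and only if $N\ge2p+1$ (Theorem~\ref{thm:decay}). For $N\le2p$, it fails already for a nearest-point cost of the type used in~\cite[Section 4.2]{KY}.
\end{enumerate}

\paragraph{Notation}
$I$ is the $N\times N$ identity matrix, and $I_{N\times p}$ consists of its first $p$ columns. We write $\ip XY:=\Tr(X^\T Y)$, $\Sym X:=(X+X^\T)/2$, $\Skew X:=(X-X^\T)/2$ and $t_+:=\max\{t,0\}$. The Frobenius, spectral and Euclidean vector norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $|\cdot|$. The blocks of $V\in Q_{N,p}$ are always called $A$ and $B$, and $P:=B^\T B$. Euclidean derivatives are $\nabla$ and $\nabla^2$. Their Riemannian counterparts are $\grad$ and $\Hess$, and $\Delta:=\Tr\Hess$. The metric on $\St(p,N)$ is induced by $\ip\cdot\cdot$. A \emph{second-order point} of a function has zero gradient and positive semidefinite Hessian. This notion is invariant under local diffeomorphisms. A \emph{closed} manifold is compact and has no boundary. ``Almost every $S$'' refers to the Haar measure.

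\section{Faithful parametrizations of closed manifolds}
Let $\cM$ be a closed connected Riemannian manifold of dimension $d\ge1$.

\begin{definition}[Faithful pair]\label{def:faithful}
A \emph{parametrization} is a smooth local diffeomorphism $\phi:\R^d\to\cM$. It has \emph{at most $k$ sheets} if every point has at most $k$ preimages, and it is a \emph{chart} if it is injective. A \emph{regularizer} is a smooth function $\rho:\R^d\to[0,\infty)$ that is coercive, i.e., $\rho(x)\to\infty$ as $|x|\to\infty$. The pair $(\phi,\rho)$ is \emph{faithful for} $f\in C^2(\cM)$ if
\[
\lim_{\mu\downarrow0}\ \sup\big\{\|\grad f(\phi(x))\|\;\big|\;x\text{ is a second-order point of }f\circ\phi+\mu\rho\big\}=0.
\]
It is \emph{faithful} if it is faithful for every $f\in C^2(\cM)$.
\end{definition}

By coercivity, $f\circ\phi+\mu\rho$ has a global minimizer, so the set in the definition is nonempty.

\begin{theorem}[Existence of faithful charts]\label{thm:general}
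There is a faithful pair in which $\phi$ is a chart if and only if $\cM$ is simply connected. More precisely, the following hold:
\begin{enumerate}
\item If $\cM$ is simply connected, then there are a chart $\phi$ with dense image and a regularizer $\rho$ such that, for all $f\in C^2(\cM)$ and $\mu>0$, every second-order point $x$ of $f\circ\phi+\mu\rho$ satisfies
\begin{equation}\label{eq:general}
\|\grad f(\phi(x))\|^2\le\mu\big(\Delta f(\phi(x))+\mu\big).
\end{equation}
\item Let $\phi$ have at most $k$ sheets for an integer $k<|\pi_1(\cM)|\le\infty$. Then there are $f\in C^\infty(\cM)$, $x_0\in\R^d$ and $c>0$ with the following property. For every continuous coercive $\Theta\ge0$ with $\Theta(x_0)\le c^2$, the function $f\circ\phi+\Theta$ has a local minimizer $x$ with $\|\grad f(\phi(x))\|\ge2c$.
\item If $\pi_1(\cM)$ is finite, then the least number of sheets in a faithful pair is $|\pi_1(\cM)|$.
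\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item (Matrix manifolds). $\St(p,N)$ is simply connected for $N\ge p+2$, whereas $\St(N-1,N)\cong{\rm SO}(N)$ is not. For $N\ge3$, the group ${\rm SO}(N)$ and the Grassmann manifold of $p$-planes in $\R^N$ have fundamental group of order two. They therefore need exactly two sheets.
\item (Origin of the ideas). The regularizer in Theorem~\ref{thm:general}(a) is the logarithm of a potential that blows up on the complement of the chart, in the spirit of Evans~\cite{Ev}. Barriers without spurious minima, including harmonic ones, are a classical theme of motion planning~\cite{CBW,KR}, where the aim is to reach one prescribed target. The chart is built by engulfing (cf.~\cite{St}). For $d\ge5$ one could instead cancel all handles of index one~\cite{Mi}. Our construction does not need this cancellation, and so it also covers $d=4$.
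\end{enumerate}
\end{remark}

\section{Optimization over the Stiefel manifold in one Cayley chart}
The pair in Theorem~\ref{thm:general}(a) is not given by a formula. For the Stiefel manifold, we now give an explicit one.

\subsection{Properties of the regularizer}
For $U\in\St(p,N)$, put
\[
Z:=\tfrac12(U+\Sl),\qquad W:=\tfrac12(I_p+\Sl^\T U),\qquad \sigma:=\text{the smallest singular value of }Z.
\]
Then $W=\Sl^\T Z=Z^\T U$ and $Z^\T Z=\Sym W\preceq I_p$. Hence $\sigma$ vanishes exactly on $E_{N,p}(S)$. If $U=\Phi_S^{-1}(V)$, then \eqref{eq:cayley} gives $W=M^{-1}$, and $\Sym M=I_p+P$ gives
\begin{equation}\label{eq:ZZ}
Z^\T Z=\Sym W=W^\T(I_p+P)W=W(I_p+P)W^\T.
\end{equation}

\begin{proposition}[Properties of $\rc$]\label{prop:rho}
Let $V\in Q_{N,p}$, $U=\Phi_S^{-1}(V)$ and $R:=(I_p+P)^{-1}$. Then the following hold:
\begin{enumerate}
\item $\rc(V)=\Tr\big((Z^\T Z)^{-1}\big)$. In particular, $\sigma^2\le p/\rc(V)$.
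\item $\|V\|_F\le\rc(V)$. In particular, $\rc$ is a regularizer.
\item The blocks of $\nabla\rc(V)\in Q_{N,p}$ are $AR+RA$ and $B(I_p-RA^\T AR)$. Thus $\rc$ and $\nabla\rc$ cost $O(Np^2)$ flops.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By \eqref{eq:ZZ}, $(Z^\T Z)^{-1}=MRM^\T=I_p+P+ARA^\T$.

(b) We have $\|A\|_F^2\le(1+\|B\|_F^2)\Tr(ARA^\T)\le\rc^2/4$ and $2\|B\|_F^2\le2(\rc-1)\le\rc^2/2$.

(c) Differentiation gives $d\rc=\ip{AR+RA}{dA}+2\ip{B(I_p-RA^\T AR)}{dB}$, and the norm of $Q_{N,p}$ is given by $\|V\|_F^2=\|A\|_F^2+2\|B\|_F^2$.
\end{proof}

\subsection{Optimality conditions after regularization}
Fix $L>0$ such that $\Hess f\preceq L$ on $\St(p,N)$. The next proposition bounds the force that the wall can exert at a point without strongly negative curvature.

\begin{proposition}[Bound for the multiplier]\label{prop:key}
Let $N\ge p+2$, let $\psi:\R\to\R$ be a nondecreasing $C^2$ function, and put $\widetilde F:=f+\psi\circ\rc\circ\Phi_S$. At $U=\Phi_S^{-1}(V)$, define $D:=\frac12\psi'(\rc(V))(Z^\T Z)^{-2}\succeq0$. Then the following hold:
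\begin{enumerate}
\item $\|\grad f(U)-\grad\widetilde F(U)\|_F\le2\|ZD\|_F\le2\sigma\Tr D$.
\item If $\Hess\widetilde F(U)\succeq-\eta$ with $\eta\ge0$, and if $\sigma^2\le1/(24p)$, then $\Tr D\le12p(L+\eta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{theorem}[The Cayley chart is faithful]\label{thm:cayley}
Let $N\ge p+2$ and $S\in{\rm O}(N)$. For $r\ge24p^2$, put
\begin{equation}\label{eq:Fr}
F_r:=f\circ\Phi_S^{-1}+(\rc-r)_+^3.
\end{equation}
Then the following hold, where $U=\Phi_S^{-1}(V)$:
\begin{enumerate}
\item (Faithfulness). For $0<\mu\le L/(24p^2)$, every second-order point $V$ of $f\circ\Phi_S^{-1}+\mu\rc$ satisfies
\[
\|\grad f(U)\|_F\le(24pL)^{3/4}\mu^{1/4}.
\]
\item (Truncated penalty). Let $V$ be a second-order point of $F_r$. If $\rc(V)<r$, then $U$ is a second-order point of $f$ over $\St(p,N)$. Otherwise,
\[
\|\grad f(U)\|_F\le24Lp^{3/2}r^{-1/2}.
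\]
\item (Exactness). Suppose that no stationary point of $f$ over $\St(p,N)$ lies in $E_{N,p}(S)$. For all sufficiently large $r$, the map $\Phi_S^{-1}$ is a bijection from the second-order points of $F_r$ onto those of $f$ over $\St(p,N)$. The same is true for local minimizers.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Proposition~\ref{prop:key} with $\psi(t)=\mu t$ and $\eta=0$. If $\sigma^2\le1/(24p)$, then $\Tr D\le12pL$. Otherwise, $\Tr D\le\frac12\mu p(24p)^2\le12pL$ as well. The eigenvalues of $D$ are $d_i=\frac\mu2\sigma_i^{-4}$, where the $\sigma_i$ are the singular values of $Z$. Therefore
\[
\|\grad f(U)\|_F^2\le4\sum_i\sigma_i^2d_i^2=4\sqrt{\mu/2}\,\sum_id_i^{3/2}\le4\sqrt{\mu/2}\,(12pL)^{3/2}=\mu^{1/2}(24pL)^{3/2}.
\]

(b) On the open set $\{\rc<r\}$ we have $F_r=f\circ\Phi_S^{-1}$. Elsewhere, $\sigma^2\le p/r\le1/(24p)$, and Proposition~\ref{prop:key} gives $\|\grad f(U)\|_F\le24pL\sigma$.

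(c) By compactness, there are $\sigma_0,c>0$ such that $\|\grad f\|_F\ge c$ wherever $\sigma\le\sigma_0$. Take $r$ so large that $p/r\le\sigma_0^2$ and $24Lp^{3/2}r^{-1/2}<c$. Then every stationary point of $f$ lies in $\Phi_S^{-1}(\{\rc<r\})$. By (b), every second-order point of $F_r$ lies in $\{\rc<r\}$. On this open set, $F_r=f\circ\Phi_S^{-1}$.
\end{proof}

By Theorem~\ref{thm:general}(b), the condition $N\ge p+2$ cannot be weakened, even with another chart or another regularizer.

\subsection{Consequences for Euclidean algorithms}
Theorem~\ref{thm:cayley} is a statement about the objective, so it applies to any Euclidean method that finds second-order points. One fixes $S$ and $r$, runs the method on $F_r$, and applies $\Phi_S^{-1}$. Every iterate is feasible, and the center point never changes.

\begin{corollary}[Convergence of gradient descent]\label{cor:gd}
In the setting of Theorem~\ref{thm:cayley}(c), let $f$ be real analytic and let $\mathcal V\subset Q_{N,p}$ be bounded. For every sufficiently small $\gamma>0$ and almost every $V_0\in\mathcal V$, the sequence $V_{n+1}=V_n-\gamma\nabla F_r(V_n)$ converges, and $\Phi_S^{-1}(V_n)$ tends to a second-order point of $f$ over $\St(p,N)$.
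\end{corollary}
\begin{proof}
The set $\mathcal V$ lies in a compact sublevel set of $F_r$. For small $\gamma$, each step from this set decreases $F_r$ by at least $\frac\gamma2\|\nabla F_r\|_F^2$. Since $F_r$ is $C^2$ and subanalytic, Fact~\ref{fact:gd}(a) gives convergence. Multiply $F_r$ by a compactly supported smooth function equal to one near the sublevel set. This does not change the iterates, and Fact~\ref{fact:gd}(b) shows that the limit is a second-order point for almost every $V_0$. Theorem~\ref{thm:cayley}(c) completes the proof.
\end{proof}

\begin{remark}[Choice of the center point]
For fixed $U$, the set of $S$ with $U\in E_{N,p}(S)$ has measure zero. Hence Theorem~\ref{thm:cayley}(c) applies for almost every $S$ if $f$ has finitely many stationary points.

It also applies for almost every $S$ to the eigenbasis problem $f(U)=-\Tr(U^\T HU)$ of~\cite[Section 4.1]{KY}, if $N\ge2p$ and the symmetric matrix $H$ has simple eigenvalues. Indeed, the stationary points span finitely many $p$-planes, and almost surely the range of $\Sl$ meets each of them only at zero. All second-order points of this problem are global minimizers. Thus gradient descent in one Cayley chart solves it from almost every initial point.
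\end{remark}

The next result needs no genericity of $f$ or $S$.

\begin{corollary}[Polynomial iteration bound]\label{cor:poly}
Let $N\ge p+2$, $S\in{\rm O}(N)$ and $\epsilon\in(0,1)$. Suppose that $f$ is $C^3$, and that $f$ and its first three Euclidean derivatives have norm at most one on $\St(p,N)$. Put $r:=144^2p^3/\epsilon^2$. There are absolute constants $c_1,c_2$ such that every $V$ with
\begin{equation}\label{eq:approx}
F_r(V)\le F_r(0),\qquad\|\nabla F_r(V)\|_F\le r^{-c_1},\qquad\nabla^2F_r(V)\succeq-r^{-c_1}
\end{equation}
satisfies $\|\grad f(\Phi_S^{-1}(V))\|_F\le\epsilon$. Such a $V$ is reached from $0$ in at most $r^{c_2}$ gradient or negative-curvature steps.
\end{corollary}
\begin{proof}
By Fact~\ref{fact:stiefel} we can take $L=2$. The first condition in \eqref{eq:approx} gives $\|V\|_F\le\rc(V)\le r+2$. The map $\Phi_S$ is given by $A=\Skew W^{-1}$ and $B=-\frac12\Sr^\T UW^{-1}$. Thus $\Phi_S^{-1}$, $\rc$ and $\Phi_S$ are built from a fixed number of linear operations, products, and the inverses of $I+V$, $I_p+P$ and $W$. These inverses have spectral norms at most $1$, $1$ and $1+\|V\|_F+\|V\|_F^2$.

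On the ball $\|V\|_F\le r+3$ and on its image, the derivatives of these three maps up to order three are therefore bounded by $r^{O(1)}$, uniformly in $N$. In particular, $F_r$, $\nabla F_r$ and $\nabla^2F_r$ are $\ell$-Lipschitz on this ball, with $1\le\ell\le r^{O(1)}$.

Put $\delta:=r^{-c_1}$. Unit-speed geodesics of $\St(p,N)$ have acceleration of norm at most one. By the chain rule, \eqref{eq:approx} gives $\|\grad\widetilde F\|_F\le r^{O(1)}\delta\le\epsilon/2$ and $\Hess\widetilde F\succeq-r^{O(1)}\delta\succeq-1$ for $\widetilde F=F_r\circ\Phi_S$, once $c_1$ is large. If $\rc(V)\le r$, then $\grad f=\grad\widetilde F$. Otherwise, Proposition~\ref{prop:key} gives $\|\grad f\|_F\le\epsilon/2+72p\sqrt{p/r}=\epsilon$.

If the second condition in \eqref{eq:approx} fails, the step $-\nabla F_r/\ell$ lowers $F_r$ by at least $\delta^2/(2\ell)$. If the third fails, a step of length $\delta/\ell$ along a lowest eigenvector, with a non-ascending sign, lowers $F_r$ by at least $\delta^3/(3\ell^2)$. Both steps have length at most one, so they stay in the ball. Since $F_r(0)-\inf F_r\le2$, at most $6\ell^2/\delta^3$ steps occur.
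\end{proof}

\subsection{A sharp threshold for weight decay}
The regularizer $\rc$ resembles the weight decay $\rho_2(V):=\frac12\|V\|_F^2=\|B\|_F^2+\frac12\|A\|_F^2$, but it damps the $A$-term by $(I_p+B^\T B)^{-1}$. The next theorem tells when this damping can be dropped. As in~\cite{KY}, $f$ is \emph{right orthogonal invariant} if $f(UQ)=f(U)$ for all $U\in\St(p,N)$ and $Q\in{\rm O}(p)$.

\begin{theorem}[Threshold for weight decay]\label{thm:decay}
\mbox{}
\begin{enumerate}
\item Let $N\ge2p+1$. For each $C^\infty$ function $f$, the pair $(\Phi_S^{-1},\rho_2)$ is faithful for $f$ for almost every $S$. If $f$ is $C^2$ and right orthogonal invariant, this holds for every $S$.
\item Let $p<N\le2p$. There are $U^\star\in\St(p,N)$ and a nonempty open set of center points $S$ with the following property. For $f(U):=\frac12\|U-U^\star\|_F^2$ and all small $\mu>0$, the function $f\circ\Phi_S^{-1}+\mu\rho_2$ has a local minimizer $V_\mu$, and $\Phi_S^{-1}(V_\mu)$ converges to a non-stationary point of $f$ as $\mu\downarrow0$.
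\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:decay}.
\end{proof}

\begin{remark}[The two thresholds]
For $N\ge2p+1$, there is a unit vector $w$ orthogonal to the columns of both $U$ and $\Sl$. The rank-one directions $w\zeta^\T$ then play the same role as in the analysis of Burer--Monteiro factorizations~\cite{JBAS}. For $p+2\le N\le2p$, such a vector need not exist. Lemma~\ref{lem:test} supplies substitutes that preserve only $\Sym W$ to first order. They suffice for $\rc$, which depends only on $\Sym W$, whereas $\rho_2$ also depends on $\Skew W$.
\end{remark}

\section{Conclusion}
One regularized chart can serve all cost functions exactly when the manifold is simply connected. For every Stiefel manifold with this property, the Cayley chart does so with a rational regularizer of cost $O(Np^2)$. Changing the center point is therefore not needed for a global stationarity guarantee. The exponent in Corollary~\ref{cor:poly} is large, and we make no claim of a speed advantage over adaptive or retraction-based methods. We also do not decide whether unregularized gradient descent converges generically when $N\ge2p+1$.

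\appendix
\section{Basic facts}
\begin{fact}[Stiefel manifold, e.g.,~\cite{Bo}]\label{fact:stiefel}
The tangent space at $U$ is $\{\xi\mid\Sym(U^\T\xi)=0\}$, and the normal space is $\{U\Lambda\mid\Lambda=\Lambda^\T\}$. A geodesic with velocity $\xi$ at $U$ has acceleration $-U\xi^\T\xi$. For a $C^2$ function $g$ defined near $U$ in $\R^{N\times p}$,
\[
\grad g=U\Skew(U^\T\nabla g)+(I-UU^\T)\nabla g,\qquad
\Hess g[\xi,\xi]=\nabla^2g[\xi,\xi]-\ip{\xi^\T\xi}{U^\T\nabla g}.
\]
\end{fact}

\begin{fact}[Differential topology]\label{fact:top}
\mbox{}
\begin{enumerate}
\item A closed connected manifold has a Morse function with exactly one critical point of index zero, whose value at each critical point is the index~\cite{Mi}. Under the negative gradient flow, the stable manifold of a critical point of index $i$ has codimension $i$.
\item (Disc theorem~\cite[Chapter 8]{Hi}). Two smooth embeddings of the closed $d$-ball into the interior of a connected $d$-manifold, equally oriented if the manifold is orientable, differ by a diffeomorphism compactly supported in the interior.
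\item (Homotopy implies isotopy~\cite{Wh}, and isotopy extension~\cite[Chapter 8]{Hi}). Let $X$ be a compact manifold with boundary and $\dim X\ge4$. Consider two neat embeddings of a finite disjoint union of arcs in $X$ that agree near the endpoints and are homotopic relative to them. They differ by a diffeomorphism of $X$ that is the identity near $\partial X$.
\item A closed simply connected manifold of dimension $2$ or $3$ is diffeomorphic to a sphere. In dimension $3$ this is Perelman's theorem~\cite{MT}.
\end{enumerate}
\end{fact}

\begin{fact}[Heat kernel, e.g.,~{\cite[Chapter 2]{BGV}}]\label{fact:heat}
The heat kernel $k_t(x,y)$ of a closed connected Riemannian $d$-manifold is positive and smooth, and $\partial_tk_t=\Delta_xk_t$. For each $\delta>0$, the kernel and each of its spatial derivatives are bounded on $\{t\ge\delta\}$ and on $\{\dist(x,y)\ge\delta\}$. There is $c>0$ such that $k_t(x,y)\ge ct^{-d/2}$ whenever $t$ is small and $\dist(x,y)\le\sqrt t$.
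\end{fact}

\begin{fact}[Gradient descent]\label{fact:gd}
Let $F:\R^d\to\R$ be $C^2$, and let $x_{n+1}=x_n-\gamma\nabla F(x_n)$ with $\gamma>0$.
\begin{enumerate}
\item If $F$ is subanalytic, $(x_n)$ is bounded, and $F(x_{n+1})\le F(x_n)-\frac\gamma2|\nabla F(x_n)|^2$ for all $n$, then $(x_n)$ converges to a stationary point~\cite{ABS}.
\item If $\gamma\sup\|\nabla^2F\|_2<1$, then the initial points from which $(x_n)$ converges to a stationary point with a negative Hessian eigenvalue form a null set~\cite{Lee}.
\end{enumerate}
\end{fact}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\paragraph{(I) Proof of (b).}
Lift $\phi$ to a map $\widetilde\phi$ into the Riemannian universal cover $\widetilde\cM$. Its image $\widetilde\Omega$ is open. If $\widetilde\Omega$ were dense, its translates by $k+1$ distinct deck transformations would have a common point. The projection of that point would have $k+1$ preimages under $\phi$. Hence $\widetilde\Omega$ is not dense.

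Since $\widetilde\cM$ is connected, there is a point $\widetilde q$ such that $c:=\dist(\widetilde q,\widetilde\Omega)$ is positive and $3c$ is less than the injectivity radius of $\cM$. Let $q$ be its projection. Choose $f\in C^\infty(\cM)$ equal to $\dist(\cdot,q)^2$ on the closed ball of radius $2c$ about $q$. On the closed set
\[
\mathcal O:=\{x\in\R^d\mid\dist(\widetilde\phi(x),\widetilde q)\le2c\}
\]
we have $f(\phi(x))=\dist(\widetilde\phi(x),\widetilde q)^2\ge c^2$. Choose $x_0\in\mathcal O$ with $f(\phi(x_0))<2c^2$.

By coercivity, $f\circ\phi+\Theta$ attains its minimum over $\mathcal O$ at some $x$. Comparison with $x_0$ gives $f(\phi(x))<3c^2$. Thus $x$ is an interior point of $\mathcal O$, and hence a local minimizer in $\R^d$. Finally, $\|\grad f(\phi(x))\|=2\dist(\phi(x),q)\ge2c$. Taking $\Theta=\mu\rho$ shows that no regularizer makes $\phi$ faithful.

\paragraph{(II) Two lemmas.}
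Assume now that $\cM$ is simply connected, so that $d\ge2$. In the rest of this appendix, a \emph{ball} is the image of a smooth embedding of the closed unit $d$-ball.

\begin{lemma}\label{lem:engulf}
For every ball $\cB\subset\cM$, there is a compact set $\cK\subset\cM\setminus\cB$ such that (i) $\cK$ is a finite union of submanifolds of codimension at least two; (ii) every compact subset of $\cM\setminus\cK$ lies in the interior of a ball.
\end{lemma}
\begin{proof}
For $d\le3$, Fact~\ref{fact:top}(d) allows us to take one point outside $\cB$. Let $d\ge4$, and take a Morse function $h$ as in Fact~\ref{fact:top}(a). The sets $\{h\le t\}$ with $0<t<1$ are balls. By Fact~\ref{fact:top}(b), we may assume $\cB=\{h\le1/2\}$.

Let $\vartheta_t$ be the negative gradient flow of $h$. Let $\cK$ be the closed set of points whose forward orbit stays in $\{h\ge3/2\}$. It is the union of the stable manifolds of the critical points of index at least two, which proves (i).

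Put $\mathcal H:=\{h\le3/2\}$. Every compact subset of $\cM\setminus\cK$ is carried into $\mathcal H$ in finite time. The compact sets $\vartheta_t(\mathcal H)$ decrease to the union $\Gamma$ of the unstable manifolds of the critical points of index at most one. Thus every compact subset of $\cM\setminus\cK$ can be moved by a diffeomorphism into any neighborhood of $\Gamma$. It remains to show that $\Gamma$ lies in the interior of a ball.

The part of $\Gamma$ in $X:=\{h\ge1/2\}$ consists of finitely many disjoint neat arcs. The collar $\{1/2\le h<3/4\}$ is connected and has dimension at least four. It therefore contains disjoint neat arcs that agree with the given arcs near their endpoints. The manifold $X$ is simply connected, so the two systems of arcs are homotopic relative to the endpoints. Fact~\ref{fact:top}(c) gives a diffeomorphism of $\cM$ that fixes $\cB$ and carries $\Gamma$ into $\{h<3/4\}$. This proves (ii).
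\end{proof}

\begin{lemma}\label{lem:potential}
For $\cB$ and $\cK$ as above and every integer $j\ge1$, there is a smooth function $v\ge0$ on $\cM$ with
\[
\Delta v\le v,\qquad v>j\ \text{ on }\cK,\qquad\|v\|_{C^j(\cB)}\le2^{-j}.
\]
\end{lemma}
\begin{proof}
Cover $\cK$ by countably many embedded open $(d-2)$-discs of finite volume (points if $d=2$), all at distance at least $\frac12\dist(\cK,\cB)$ from $\cB$. Let $\nu$ be a convex combination, with positive weights, of their normalized volume measures. For $s>0$, define
\[
v_s(x):=\int_s^\infty e^{-t}\int k_t(x,y)\,d\nu(y)\,dt.
\]
By Fact~\ref{fact:heat}, $v_s$ is smooth and nonnegative, $\|v_s\|_{C^j(\cB)}$ is bounded uniformly in $s$, and
\[
v_s-\Delta v_s=e^{-s}\int k_s(\cdot,y)\,d\nu(y)\ge0.
\]
For $x\in\cK$ and small $t$, the set $\{y\mid\dist(x,y)\le\sqrt t\}$ has $\nu$-measure at least $c_xt^{(d-2)/2}$, with $c_x>0$. The inner integral is then at least $cc_x/t$. Hence $v_s(x)$ increases to infinity as $s\downarrow0$. Since $\cK$ is compact and each $v_s$ is continuous, $\min_\cK v_s\to\infty$. Take $v=\varepsilon v_s$, choosing first $\varepsilon$ and then $s$ small.
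\end{proof}

\paragraph{(III) Proof of (a).}
Start with any ball $\cB_1$. Given $\cB_j$, take $\cK_j$ from Lemma~\ref{lem:engulf} and $v_j$ from Lemma~\ref{lem:potential}. The compact set $\cB_j\cup\{v_j\le j\}$ misses $\cK_j$, so it lies in the interior of a ball $\cB_{j+1}$.

By Fact~\ref{fact:top}(b), a diffeomorphism from $\{|x|\le j\}$ onto $\cB_j$ extends to one from $\{|x|\le j+1\}$ onto $\cB_{j+1}$. We thus obtain a chart $\phi$ with image $\Omega:=\bigcup_j\cB_j$. The series $u:=1+\sum_jv_j$ converges with all derivatives on compact subsets of $\Omega$. It satisfies $\Delta u\le u$ and $\{u\le j\}\subset\cB_{j+1}$. Therefore $\rho:=\log u\circ\phi$ is a regularizer, and
\[
\Delta\log u=\frac{\Delta u}{u}-\|\grad\log u\|^2\le1-\|\grad\log u\|^2.
\]
At a second-order point of $f+\mu\log u$, we have $\grad f=-\mu\grad\log u$. Taking the trace of the Hessian gives
\[
0\le\Delta f+\mu\Delta\log u\le\Delta f+\mu-\mu^{-1}\|\grad f\|^2.
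\]
This is \eqref{eq:general}, so the pair is faithful. The set $\Omega$ is dense, since otherwise the last two paragraphs of (I) would contradict faithfulness.

\paragraph{(IV) Proof of (c).}
If $\pi_1(\cM)$ is finite, then $\widetilde\cM$ is closed. Apply (a) to $\widetilde\cM$ and compose the chart with the covering map. This gives a faithful pair with at most $|\pi_1(\cM)|$ sheets. By (b), fewer sheets are impossible.\qed

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}
\begin{lemma}[Test directions]\label{lem:test}
Let $N\ge p+2$ and $U\in\St(p,N)$. There are finitely many tangent vectors $\xi_j$ at $U$ with $\Sym(\Sl^\T\xi_j)=0$, such that $T:=\sum_j\xi_j^\T\xi_j$ satisfies $T\succeq I_p$ and $\Tr T\le3p$.
\end{lemma}
\begin{proof}
If $N\ge2p+1$, take a unit vector $w$ with $U^\T w=\Sl^\T w=0$, and put $\xi_j:=we_j^\T$ for $1\le j\le p$. Then $T=I_p$.

Let $N\le2p$. Choose $O\in{\rm O}(N)$ with $O\Sl=U$. Let $a_1,\dots,a_N$ be an orthonormal basis of $\mathbb C^N$ with $O^\T a_j=\tau_ja_j$. Then $a_j$ lies in the kernel of the $p\times N$ matrix $U^\T-\tau_j\Sl^\T$. This kernel has dimension at least $N-p\ge2$, so it contains a unit vector $b_j$ with $a_j^*b_j=0$. Put
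\[
\Xi_j:=(b_ja_j^\T-a_jb_j^\T)U\in\mathbb C^{N\times p}.
\]
Both $U^\T\Xi_j$ and $\Sl^\T\Xi_j=\tau_j\Sl^\T(b_ja_j^\T-a_jb_j^\T)\Sl$ change sign under transposition. Hence the real and imaginary parts of the $\Xi_j$ are tangent vectors that satisfy the required constraint. For these $2N$ vectors,
\[
T={\rm Re}\sum_j\Xi_j^*\Xi_j={\rm Re}\sum_jU^\T\big(\overline{a_j}a_j^\T+\overline{b_j}b_j^\T\big)U=I_p+{\rm Re}\sum_jU^\T\overline{b_j}b_j^\T U.
\]
The last term is positive semidefinite and has trace at most $N\le2p$.
\end{proof}

\paragraph{(I) Proof of (a).}
By Proposition~\ref{prop:rho}(a), the penalty is $\psi(\Tr((\Sym W)^{-1}))$ with $W=\frac12(I_p+\Sl^\T U)$. This formula extends it to a neighborhood of $U$ in $\R^{N\times p}$, with Euclidean gradient $-\Sl D=UD-2ZD$ at $U$. The term $UD$ is normal to $\St(p,N)$, which proves the first inequality. The eigenvalues $d_i$ of $D$ are proportional to $\sigma_i^{-4}$, where the $\sigma_i$ are the singular values of $Z$. Thus
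\begin{equation}\label{eq:ZD}
\|ZD^{1/2}\|_2^2=\max_i\sigma_i^2d_i=\sigma^2\|D\|_2\le\sigma^2\Tr D.
\end{equation}
The second inequality follows from $\|ZD\|_F\le\|ZD^{1/2}\|_2\|D^{1/2}\|_F$.

\paragraph{(II) Proof of (b).}
The extended penalty is constant on each line $U+t\xi_j$, with $\xi_j$ from Lemma~\ref{lem:test}. Fact~\ref{fact:stiefel} and $U^\T\Sl=2W^\T-I_p$ give
\[
\Hess\widetilde F[\xi_j,\xi_j]=\Hess f[\xi_j,\xi_j]+\ip{\xi_j^\T\xi_j}{(2W^\T-I_p)D}.
\]
Summing over $j$, we obtain $\ip TD\le(L+\eta)\Tr T+2\ip T{W^\T D}$. Moreover,
\[
2\ip T{W^\T D}=2\ip{D^{1/2}WT^{1/2}}{D^{1/2}T^{1/2}}\le\tfrac12\ip TD+2\|D^{1/2}W\|_2^2\Tr T.
\]
Since $W=Z^\T U$, \eqref{eq:ZD} gives $\|D^{1/2}W\|_2^2\le\sigma^2\Tr D$. With $T\succeq I_p$, $\Tr T\le3p$ and $\sigma^2\le1/(24p)$, we conclude that
\[
\tfrac12\Tr D\le\tfrac12\ip TD\le3p(L+\eta)+6p\sigma^2\Tr D\le3p(L+\eta)+\tfrac14\Tr D.
\]
Hence $\Tr D\le12p(L+\eta)$.\qed

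\section{Proof of Theorem~\ref{thm:decay}}\label{app:decay}
\paragraph{(I) Cluster points for $N\ge2p+1$.}
Consider second-order points $V$ of $f\circ\Phi_S^{-1}+\mu\rho_2$ along a sequence with $m:=1/\mu\to\infty$. Put $U:=\Phi_S^{-1}(V)$, $G:=\nabla f(U)$, $X:=\Sl^\T U=2W-I_p$ and $\Omega:=\Skew(U^\T G)$. We show that
\begin{equation}\label{eq:cluster}
(I-UU^\T)G\to0\qquad\text{and}\qquad(U+\Sl)\Omega\to0.
\end{equation}
The constants in $O(\cdot)$ may depend on $f$, $N$ and $p$.

We have $\rho_2=\frac12\|\Skew M\|_F^2+\Tr M-p$ with $M=2(I_p+X)^{-1}$. Thus $\mu\rho_2$ extends to a function of $X$ alone. Its Euclidean gradient with respect to $U$ is $-\Sl D$, where now
\[
D:=\tfrac\mu2M^\T(I_p+A)M^\T.
\]
Stationarity means that $G-\Sl D=U\Lambda$ with $\Lambda$ symmetric. In particular, $\Skew(X^\T D)=\Omega$. Take a unit vector $w$ with $U^\T w=\Sl^\T w=0$. The directions $we_j^\T$ do not change $X$, so Fact~\ref{fact:stiefel} and the second-order condition give $-\Tr(X^\T D)\le pL$.

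Since $X^\T M^\T=2I_p-M^\T$, we have
\begin{align*}
-2mX^\T D&=(P-A-I_p)(I_p+A)(P-A+I_p)\\
&=\big(P^2+A^2-PA^2-A^2P+PA-AP-I_p\big)+\big(A^3+PAP-PA-AP-A\big).
\end{align*}
The first bracket is symmetric and the second is skew-symmetric. The two conditions therefore read
\begin{align}
\|P\|_F^2+2\|BA\|_F^2&\le2pLm+\|A\|_F^2+p,\label{eq:trace}\\
A^3+PAP&=PA+AP+A-2m\Omega.\label{eq:skew}
\end{align}

Put $m':=\max\{m,\|A\|_F^2\}$. By \eqref{eq:trace}, $P$ and $BA$ are $O(m'^{1/2})$, and $B=O(m'^{1/4})$. Hence $PA$ and $AP$ are $O(m'^{3/4})$, and $PAP=O(m'^{5/4})$. Now \eqref{eq:skew} gives $\|A\|_2^3=\|A^3\|_2=O(m'^{5/4})$. Thus $\|A\|_F^2=O(m'^{5/6})$, which forces $m'=m$ for large $m$. In summary,
\[
A=O(m^{5/12}),\qquad AP=O(m^{3/4}),\qquad BA^2=O(m^{11/12}),\qquad A^3+PAP=O(m).
\]
It follows that
\[
\|BAP\|_F^2=\ip{AP}{PAP}=-\ip{AP}{A^3}+O(m^{7/4})=\|BA^2\|_F^2+O(m^{7/4})=O(m^{11/6}).
\]
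Consequently, the following three matrices tend to zero:
\begin{gather*}
W^\T D=\tfrac\mu2(I_p-A^2+P+AP),\qquad DW^\T=\tfrac\mu2(I_p-A^2+P+PA),\\
BW^\T D=\tfrac\mu2(B-BA^2+BP+BAP).
\end{gather*}

By \eqref{eq:ZZ}, $I_p-XX^\T=4WPW^\T$. Therefore
\[
\|(I-UU^\T)G\|_F=\|(I-UU^\T)\Sl D\|_F=2\|BW^\T D\|_F\to0.
\]
Equation \eqref{eq:ZZ} also gives $\|W\|_2\le1$, $\|WB^\T\|_2\le1$ and
\[
WD=2W(W^\T D)+2(WB^\T)(BW^\T D)-W^\T D\to0.
\]
Since $2\Omega=X^\T D-D^\T X=D^\T-D+o(1)$ and $WD^\T=(DW^\T)^\T\to0$, we get $W\Omega\to0$. Finally, $\|Z\Omega\|_F^2=\ip\Omega{W\Omega}\to0$. This proves \eqref{eq:cluster}.

\paragraph{(II) Proof of (a).}
If $f$ is right orthogonal invariant, then $\Omega=0$ everywhere on $\St(p,N)$, and \eqref{eq:cluster} gives $\grad f(U)\to0$. For general $f$, the claim follows from \eqref{eq:cluster}, the compactness of $\St(p,N)$ and the next lemma with $Y=\Sl$.

\begin{lemma}
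Let $f$ be $C^\infty$. For almost every $Y\in\St(p,N)$, there are no $U\in\St(p,N)$ and skew-symmetric $\Omega\ne0$ with $\grad f(U)=U\Omega$ and $(U+Y)\Omega=0$.
\end{lemma}
\begin{proof}
For $1\le k\le p$, let $\mathcal T_k$ consist of all $(Y,U,\Pi,\Omega)$ such that $Y,U\in\St(p,N)$, the matrix $\Pi$ is an orthogonal projector of rank $k$ on $\R^p$, $(U+Y)\Pi=0$, and $\Omega$ is an arbitrary skew-symmetric $p\times p$ matrix. This is a manifold: it is a bundle over the triples $(Y,\Pi,\Omega)$ with fiber $\St(p-k,N-k)$, which is a point if $k=p$. Consider on $\mathcal T_k$ the one-form
\[
\beta:=\ip{Y\Omega}{dY}-d\big(f(U)\big).
\]

Suppose that $Y,U,\Omega$ satisfy the equations of the lemma, and let $\Pi$ project onto the range of $\Omega$. Then $U\Omega=-Y\Omega$, and so $(U+Y)^\T U\Omega=0$. Tangent vectors to $\mathcal T_k$ satisfy $(\dot U+\dot Y)\Pi=-(U+Y)\dot\Pi$. Hence
\[
\ip{U\Omega}{\dot U+\dot Y}=\ip{U\Omega}{(\dot U+\dot Y)\Pi}=-\ip{(U+Y)^\T U\Omega}{\dot\Pi}=0.
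\]
Thus $df[\dot U]=\ip{U\Omega}{\dot U}=\ip{Y\Omega}{\dot Y}$, i.e., $\beta$ vanishes at this point. It suffices to show that, for almost every $Y$, all zeros of $\beta$ over $Y$ have $\Omega=0$.

Cover $\mathcal T_k$ by countably many coordinate patches, and write $\beta=\sum_i\beta_i\,dz_i$ in each. For every index set $\mathcal I$, the points where the $\beta_i$ with $i\in\mathcal I$ vanish and have independent differentials form a submanifold. By Sard's theorem, almost every $Y$ is a regular value of the projections of all these submanifolds to the $Y$-component.

Fix such a $Y$ and a zero of $\beta$ over it. Choose $\mathcal I$ so that the $d\beta_i$ with $i\in\mathcal I$ form a basis of the span of all $d\beta_i$ at this zero. The tangent space of the corresponding submanifold is $\mathcal N:=\bigcap_i\ker d\beta_i$, and it projects onto $T_Y\St(p,N)$. The two-form $d\beta=\sum_id\beta_i\wedge dz_i$ vanishes on $\mathcal N\times\mathcal N$. Take a unit vector $w$ with $Y^\T w=0$ and any $x,y\in\R^p$. Evaluating $d\beta$ on vectors of $\mathcal N$ with $\dot Y=wx^\T$ and $\dot Y'=wy^\T$ gives
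\[
0=\ip{\dot Y\Omega+Y\dot\Omega}{\dot Y'}-\ip{\dot Y'\Omega+Y\dot\Omega'}{\dot Y}=2x^\T\Omega y.
\]
Therefore $\Omega=0$.
\end{proof}

\paragraph{(III) Coordinates near a singular point.}
Put $n:=N-p$, and take $S=I$ first. We use the Cayley chart with center $S':=\diag(-1,I_{N-1})$ as coordinates. Write $U(b,\theta):=\Phi_{S'}^{-1}(\widehat V)$, where $b\in\R^n$, $\theta=(s,C,K)$, and $\widehat V$ has the blocks
\[
\widehat A=\begin{bmatrix}0&-s^\T\\ s&K\end{bmatrix},\qquad\widehat B=\begin{bmatrix}b&C\end{bmatrix}.
\]
With $\widehat M:=I_p+\widehat A+\widehat B^\T\widehat B$, equation \eqref{eq:cayley} gives
\[
\frac{I_{N\times p}+U}{2}\widehat M=\begin{bmatrix}|b|^2&b^\T C-s^\T\\0&I_{p-1}\\-b&-C\end{bmatrix},\qquad
\frac{I_{N\times p}-U}{2}\widehat M=\begin{bmatrix}1&0\\ s+C^\T b&K+C^\T C\\ b&C\end{bmatrix}.
\]
For $b\ne0$, put $y:=b/|b|^2$, and define $V\in Q_{N,p}$ by
\[
A=\begin{bmatrix}0&-y^\T C\\ C^\T y&K+C^\T ys^\T-sy^\T C\end{bmatrix},\qquad
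B=\begin{bmatrix}y&\ (I_n-yb^\T)C+ys^\T\end{bmatrix}.
\]
Block multiplication shows that $V(I_{N\times p}+U)=I_{N\times p}-U$, which means $V=\Phi_I(U)$. Since $yb^\T$ is an orthogonal projector, we obtain, locally uniformly in $\theta$,
\begin{equation}\label{eq:q}
\rho_2(V)=q_\theta(y)+O(1+|y|),\qquad q_\theta(y):=(1+|s|^2)\big(|y|^2+|C^\T y|^2\big)-(s^\T C^\T y)^2.
\end{equation}

\paragraph{(IV) Proof of (b).}
Put $g(b,\theta):=f(U(b,\theta))$ and, for $z\in\R^n\setminus\{0\}$,
\[
h_\theta(z):=\ip{\nabla_bg(0,\theta)}{z}+|z|^{-4}q_\theta(z).
\]
Consider the following condition on $f$:
\begin{itemize}
\item[$(\ast)$] $g(0,\cdot)$ has a nondegenerate local minimizer $\theta_*$ with $\nabla_bg(0,\theta_*)\ne0$, and $h_{\theta_*}$ has a nondegenerate local minimizer $z_*\ne0$.
\end{itemize}

Assume $(\ast)$, and substitute $b=\mu^{1/3}z$. By \eqref{eq:q}, the regularized objective equals
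\[
g(0,\theta)+\mu^{1/3}h_\theta(z)+O(\mu^{2/3}),
\]
uniformly on a product of small closed balls about $z_*$ and $\theta_*$. Let $(z_\mu,\theta_\mu)$ minimize the objective over this product. The leading term forces $\theta_\mu\to\theta_*$. Comparison with $(z_*,\theta_\mu)$ gives $h_{\theta_\mu}(z_\mu)\le h_{\theta_\mu}(z_*)+O(\mu^{1/3})$, and so $z_\mu\to z_*$. For small $\mu$, the minimizer is therefore interior, and it defines a local minimizer $V_\mu$ in $Q_{N,p}$. Its image tends to $U(0,\theta_*)$, which is not stationary.

By the implicit function theorem, $(\ast)$ persists under $C^2$-small changes of $f$. Since $\Phi_S^{-1}=S\Phi_I^{-1}$, using the center $S$ amounts to replacing $f$ by $f(S\,\cdot)$. The conclusion thus holds for all $S$ near $I$.

It remains to achieve $(\ast)$. Because $N\le2p$, we have $n-1\le p-1$. So there is $C_*\in\R^{n\times(p-1)}$ with
\[
C_*C_*^\T=2(I_n-e_1e_1^\T).
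\]
Put $\theta_*:=(0,C_*,0)$ and $U_*:=U(0,\theta_*)$. Let $\xi$ be the Riemannian gradient of the coordinate $b_1$ at $U_*$. Near $U_*$, the orthogonal projection of $U-U_*$ onto $T_{U_*}\St(p,N)$ is a local diffeomorphism. For small $\kappa>0$, we can therefore choose $U^\star\in\St(p,N)$, tending to $U_*$ as $\kappa\to0$, such that $U^\star-U_*$ projects to $-2\kappa\xi$.

For $f(U)=\frac12\|U-U^\star\|_F^2$ we then have $\grad f(U_*)=2\kappa\xi$. That is, $\nabla_\theta g(0,\theta_*)=0$ and $\nabla_bg(0,\theta_*)=2\kappa e_1$. The Hessian $\nabla_\theta^2g(0,\theta_*)$ is positive definite for $\kappa=0$, and hence for small $\kappa$. Finally, writing $z=(z_1,z_\perp)$,
\[
h_{\theta_*}(z)=2\kappa z_1+|z|^{-2}+2|z_\perp|^2|z|^{-4}.
\]
This function is stationary at $z_*=\kappa^{-1/3}e_1$, with Hessian $\kappa^{4/3}\diag(6,2I_{n-1})\succ0$. Hence $(\ast)$ holds.\qed

\end{document}
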